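# A Short Proof of the Max-Cost Price of Stability Bound for Capacitated Symmetric Network Design Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In a capacitated symmetric cost-sharing connection game, $n$ agents choose paths from a common source to a common sink, subject to edge capacities. Hanaka, Hirose and Ono studied feasible games in which an agent's share of an edge is non-increasing in the number of users and lies between the equal share and the full edge cost. They proved that the Price of Stability (PoS) under max-cost is at most $n$, which is tight. Their proof alternates improving moves with flow augmentations until a good equilibrium appears.

We give a direct proof. One count across cuts shows that, in a feasible profile of minimum potential, no agent pays more than the optimal total cost. The only outside tool is Menger's theorem. We also give short proofs of their other bounds for this model. For $n\ge2$, we show that the supremum of the PoS under sum-cost is exactly $n-1+1/n$, which closes the gap they left.

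## 1 Introduction

The capacitated symmetric cost-sharing connection game (CSCSG) describes $n$ agents who all need a route from $s$ to $t$ in a directed network. An edge $e$ has a cost $p_e$ and admits at most $c_e$ users. If it has $x$ users, each of them is charged $f_e(x)$. The classical charge is $p_e/x$. To allow for the overhead of sharing, Hanaka, Hirose and Ono [5] require only that

1. $f_e$ is non-increasing,
2. $f_e(x)\ge p_e/x$, and
3. $f_e(1)=p_e$.

Throughout this paper, the charges satisfy (1)–(3), and all $n$ agents can be routed within the capacities.

An outcome is judged by the total payment (*sum-cost*) or by the largest payment of an agent (*max-cost*). The Price of Stability (PoS) compares the best pure Nash equilibrium with the optimum, and the Price of Anarchy (PoA) does the same for the worst one. Our main subject is Theorem 6 of [5], the result of that paper with the most involved proof:

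> *In every CSCSG, on an arbitrary directed graph, the PoS under max-cost is at most $n$, and this bound is tight.*

**Table 1.** Worst-case bounds for feasible games with $n\ge 2$ agents under (1)–(3).

| Game | Measure | In [5] | In this paper |
|---|---|---|---|
| symmetric | **PoS, max-cost** | $n$ | $n$ (**Thm. 1**) |
| symmetric | PoS, sum-cost | between $n-1+1/n$ and $n$ | supremum $n-1+1/n$ (Thm. 3) |
| symmetric, series-parallel | PoA, both criteria | $n$ | $n$ (Thms. 2, 4) |
| symmetric, acyclic | PoA, both criteria | unbounded | unbounded (Thms. 2, 4) |
| asymmetric | PoS, sum-cost | between $n-1+1/n$ and $n$ | supremum $n-1+1/n$ (Thm. 5) |
| asymmetric | PoS, max-cost | at most $n^2$ | at most $n^2-n+1$ (Thm. 5) |

### 1.1 Our contribution

The proof in [5] normalizes the costs and runs improving moves from an optimum. If the resulting equilibrium overcharges an agent, that agent is removed. The other paths are treated as a flow in an auxiliary network, augmented in its residual network, and decomposed into paths again. Improving moves are then restarted, and a potential argument shows that this loop ends.

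Our proof (Lemma 1) makes two changes.

- **The equilibrium is chosen once.** We take a global minimizer of the potential. This removes the normalization, the dynamics and the loop.
- **No rerouting is constructed.** We write down an upper bound on the load of each edge and check that every cut has room for $n$ agents. The potential is monotone in the loads, so it does not matter which routing within these bounds is used. This removes the residual network, the augmentation and the tracking of changed edges.

What remains is a two-case count and one chain of inequalities. It shows that *every* potential minimizer meets the bound. It also uses monotonicity of $f_e$ only through the inequality $f_e(x)\le p_e$.

For completeness, we prove the other entries of Table 1 as well. No proof below invokes a result of [5] or its predecessors.

### 1.2 Related work

Anshelevich et al. [1] analyzed equal sharing without capacities by means of Rosenthal's potential [8]. Studying the minimizers of this potential is a standard idea; see, for example, Kawase and Makino [6].

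Feldman and Ron [4] added capacities. For symmetric games with equal sharing, they proved that the PoA on series-parallel graphs is at most $n$, and they gave the lower bound $n$ on the PoS under max-cost. Feldman and Geri [3] studied strong equilibria of these games.

The closest earlier work is that of Erlebach and Radoja [2], who proved the matching upper bound $n$ for equal sharing. Hanaka et al. [5] state that their proof follows the outline of [2, Theorem 3]. We are not aware of a different proof. The idea of removing one agent and using the edges of an optimum to pay for restoring it belongs to these two papers, and we keep it. Menger's theorem takes the place of the augmenting-path and flow-decomposition theorems used in [5].

Section 2 fixes the model. Section 3 treats max-cost, and Section 3.1 contains the whole proof of the main theorem. Section 4 treats sum-cost, and Section 5 treats asymmetric games.

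## 2 Model

### 2.1 Games and Social Costs

Let $G=(V,E)$ be a finite directed graph with distinct nodes $s,t$. Parallel edges are allowed. Each edge has a cost $p_e\ge0$, an integer capacity $c_e\ge0$, and a function $f_e$ satisfying (1)–(3). In particular,
$$0\le p_e/x\le f_e(x)\le p_e\qquad(x\ge1).$$
We assume $n\ge2$, since every equilibrium of a one-agent game is optimal.

A *profile* $\mathbf s=(s_1,\dots,s_n)$ assigns an $s$-$t$ path to each agent, and $\mathbf s_{-j}$ is obtained by deleting agent $j$. The *load* $x_e(\mathbf s)$ is the number of these paths that contain $e$, and $E(\mathbf s)$ is the set of edges with positive load. The profile is *feasible* if $x(\mathbf s)\le c$ coordinatewise. We assume that a feasible profile exists.

In a feasible profile, agent $j$ pays
$$\mathrm{cost}_j(\mathbf s)=\sum_{e\in s_j}f_e(x_e(\mathbf s)).$$
An agent who uses an overloaded edge pays $\infty$. The sum-cost is $\mathrm{cost}_{sc}=\sum_j \mathrm{cost}_j$, and the max-cost is $\mathrm{cost}_{mc}=\max_j \mathrm{cost}_j$. By (2), the users of an edge together pay at least its cost. Hence every feasible profile $\mathbf s^*$ satisfies
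$$\sum_{e\in E(\mathbf s^*)}p_e\;\le\;\mathrm{cost}_{sc}(\mathbf s^*)\;\le\;n\cdot \mathrm{cost}_{mc}(\mathbf s^*).\tag{A}$$

### 2.2 Nash Equilibria and the Potential

A *Nash equilibrium* is a feasible profile in which no agent can pay less by changing only its own path. For a nonnegative integer vector $x=(x_e)_{e\in E}$, define
$$\Phi(x)=\sum_{e\in E}\sum_{k=1}^{x_e}f_e(k),$$
and write $\Phi(\mathbf s)$ for $\Phi(x(\mathbf s))$. The function $\Phi$ is non-decreasing in each coordinate. Deleting agent $j$ from a feasible profile deletes the last term of the inner sum for each edge of $s_j$, so
$$\Phi(\mathbf s)=\Phi(\mathbf s_{-j})+\mathrm{cost}_j(\mathbf s).\tag{B}$$

A *potential minimizer* is a profile minimizing $\Phi$ among the finitely many feasible profiles. By (B), an improving move would lower $\Phi$. Thus every potential minimizer is a Nash equilibrium.

### 2.3 Price of Anarchy and Price of Stability

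The ratio $\mathrm{PoS}_{mc}$ is the smallest max-cost of a Nash equilibrium divided by the smallest max-cost of a feasible profile, with $0/0=1$. The ratio $\mathrm{PoA}_{mc}$ uses the largest max-cost of a Nash equilibrium instead. The ratios $\mathrm{PoS}_{sc}$ and $\mathrm{PoA}_{sc}$ are defined in the same way from the sum-cost.

### 2.4 Cuts and Graph Classes

A *cut* is a set of edges that meets every $s$-$t$ path. We use the edge version of Menger's theorem [7], [9, Chapter 9], applied to the graph with $u_e$ parallel copies of each edge $e$.

**Menger's theorem.** *Let $(u_e)_{e\in E}$ be nonnegative integers with $\sum_{e\in C}u_e\ge n$ for every cut $C$. Then there are $n$ paths from $s$ to $t$, not necessarily distinct, such that each edge $e$ lies on at most $u_e$ of them.*

A *series-parallel (SP) graph* is a single edge from $s$ to $t$, or is composed of two SP graphs. A series composition identifies the sink of the first with the source of the second. A parallel composition identifies the two sources and the two sinks. A *parallel-link graph* consists only of edges from $s$ to $t$.

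## 3 Games under the Max-Cost Criterion

### 3.1 Price of Stability (PoS)

We bound the payment of each agent separately.

**Lemma 1.** *In a CSCSG, let $\mathbf s$ be a potential minimizer and $\mathbf s^*$ any feasible profile. Then $\mathrm{cost}_j(\mathbf s)\le \mathrm{cost}_{sc}(\mathbf s^*)$ for every agent $j$.*

*Proof.* Let $z=x(\mathbf s_{-j})$ be the load of the other $n-1$ agents, and put
$$D=\{e\in E: z_e<x_e(\mathbf s^*)\},\qquad u_e=\begin{cases}z_e+1&(e\in D),\\ z_e&(e\notin D).\end{cases}$$
Then $D\subseteq E(\mathbf s^*)$. Also $u\le c$, because $\mathbf s$ and $\mathbf s^*$ are feasible.

Every cut $C$ satisfies $\sum_{e\in C}u_e\ge n$:

- If $C$ meets $D$, the paths of $\mathbf s_{-j}$ contribute at least $n-1$, and an edge of $D$ contributes one more.
- If $C$ misses $D$, then $u_e\ge x_e(\mathbf s^*)$ on $C$, and the paths of $\mathbf s^*$ contribute at least $n$.

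By Menger's theorem, there is a profile $\mathbf s'$ with $x(\mathbf s')\le u$, and it is feasible. Using (B), the minimality of $\mathbf s$, the monotonicity of $\Phi$, and $f_e\le p_e$, in this order, we get
$$\Phi(z)+\mathrm{cost}_j(\mathbf s)=\Phi(\mathbf s)\le\Phi(\mathbf s')\le\Phi(u)\le\Phi(z)+\sum_{e\in D}p_e .$$
Cancel $\Phi(z)$ and apply (A). ∎

The matching lower bound is due to Feldman and Ron [4]. Two links suffice to show it.

**Lemma 2.** *For every $n\ge2$, there is a CSCSG with equal sharing on a parallel-link graph for which $\mathrm{PoS}_{mc}=n$.*

*Proof.* Take a link of cost $0$ and capacity $n-1$, and a link of cost $1$ and capacity $n$. In an equilibrium the free link is full, so the remaining agent pays $1$. Some agent always pays at least $1/n$, and the max-cost $1/n$ is achieved when everybody uses the second link. ∎

**Theorem 1 (main theorem).** *Every CSCSG satisfies $\mathrm{PoS}_{mc}\le n$. For every $n\ge2$, equality holds for some game on a parallel-link graph.*

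*Proof.* Let $\mathbf s$ be a potential minimizer, hence a Nash equilibrium, and let $\mathbf s^*$ be optimal under max-cost. Lemma 1 and (A) give
$$\mathrm{cost}_{mc}(\mathbf s)\le \mathrm{cost}_{sc}(\mathbf s^*)\le n\cdot\mathrm{cost}_{mc}(\mathbf s^*).$$
Lemma 2 gives tightness. ∎

### 3.2 Price of Anarchy (PoA)

On SP graphs, the set $D$ above contains a whole $s$-$t$ path, so the conclusion of Lemma 1 holds for every equilibrium. This is the approach of [4, 5], and we include the induction behind it.

**Lemma 3.** *In a CSCSG on an SP graph, let $\mathbf s$ be a Nash equilibrium and $\mathbf s^*$ any feasible profile. Then $\mathrm{cost}_j(\mathbf s)\le \mathrm{cost}_{sc}(\mathbf s^*)$ for every agent $j$.*

*Proof.* Let $A$ and $B$ be multisets of $s$-$t$ paths in an SP graph with $|A|>|B|$. We claim that there is an $s$-$t$ path each of whose edges lies on more members of $A$ than of $B$.

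This is clear for a single edge. In a series composition, restrict $A$ and $B$ to each part, apply induction, and concatenate the two paths obtained. In a parallel composition, one part contains more members of $A$ than of $B$, and we apply induction to that part.

Taking $A=\mathbf s^*$ and $B=\mathbf s_{-j}$ gives a path $Q$ with $x_e(\mathbf s_{-j})+1\le x_e(\mathbf s^*)\le c_e$ for all $e\in Q$. Agent $j$ can therefore move to $Q$, which lies in $E(\mathbf s^*)$. It would pay at most $\sum_{e\in Q}p_e\le\mathrm{cost}_{sc}(\mathbf s^*)$ there, by (A). Since $\mathbf s$ is an equilibrium, it pays no more than this in $\mathbf s$. ∎

The next two examples come from [1] and [5], respectively.

**Lemma 4.** *With equal sharing, the following hold under both criteria.*

(a) *For every $n\ge2$, some CSCSG on a parallel-link graph has PoA equal to $n$.*

(b) *The PoA is unbounded over two-agent CSCSGs on directed acyclic graphs.*

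*Proof.* (a) Take two links of capacity $n$, with costs $1$ and $n$. Putting everybody on the second link is an equilibrium in which each agent pays $1$. Putting everybody on the first is optimal, and each agent then pays $1/n$.

(b) Take edges $sa,sb,ac,bt,ct$ of cost $1$ and edges $ab,bc$ of cost $\beta$, all of capacity $1$. The paths $sabt$ and $sbct$ form an equilibrium, because neither agent has another feasible path. Each agent pays $\beta+2$. On the feasible pair of paths $sact$ and $sbt$, the agents pay $3$ and $2$. Let $\beta\to\infty$. ∎

Lemmas 3 and 4, together with (A), give the following.

**Theorem 2.** *Every CSCSG on an SP graph satisfies $\mathrm{PoA}_{mc}\le n$, and this is tight on parallel-link graphs. On directed acyclic graphs, $\mathrm{PoA}_{mc}$ is unbounded.*

## 4 Games under the Sum-Cost Criterion

### 4.1 Price of Stability (PoS)

Summing Lemma 1 over the agents already gives the bound $\mathrm{PoS}_{sc}\le n$ of [5]. The exact value follows from the potential method of [1] if the last term of each inner sum of $\Phi$ is estimated separately. Put
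$$\rho_k=k-1+1/k,$$
which is increasing for integers $k\ge1$.

**Lemma 5.** *Every feasible profile satisfies $\mathrm{cost}_{sc}(\mathbf s)\le\Phi(\mathbf s)\le\rho_n\cdot\mathrm{cost}_{sc}(\mathbf s)$.*

*Proof.* Consider an edge with load $x$, where $1\le x\le n$. Its users pay $xf_e(x)$ in total, and $p_e\le xf_e(x)$ by (2). By (1) and (3),
$$xf_e(x)\le\sum_{k=1}^x f_e(k)\le(x-1)p_e+f_e(x)\le\rho_x\cdot xf_e(x)\le\rho_n\cdot xf_e(x).$$
Sum over the edges in use. ∎

The lower bound uses the example of [5], with its unit-cost links merged into one.

**Lemma 6.** *For every $n\ge2$ and $\varepsilon>0$, some CSCSG on a parallel-link graph has $\mathrm{PoS}_{sc}\ge\rho_n/(1+\varepsilon)$.*

*Proof.* Take three links. The first has capacity $1$ and charges $1/n$. The second has capacity $n-1$ and charges each user $1$. The third has capacity $n$. It charges each user $1+\varepsilon$ at loads below $n$, and $(1+\varepsilon)/n$ from load $n$ on. All three functions satisfy (1)–(3), with $p_e=f_e(1)$.

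If all agents use the third link, one of them gains by moving to the first. If some but not all use it, one of the other links has room and is cheaper. Hence every equilibrium fills the first two links and has sum-cost $\rho_n$. Putting everybody on the third link costs $1+\varepsilon$. ∎

**Theorem 3.** *For $n\ge2$, every CSCSG satisfies $\mathrm{PoS}_{sc}<n-1+1/n$. Games on parallel-link graphs come arbitrarily close to this value.*

*Proof.* Let $\mathbf s^*$ be optimal under sum-cost. If it is a potential minimizer, then $\mathrm{PoS}_{sc}=1<\rho_n$. Otherwise, Lemma 5 shows that a potential minimizer $\mathbf s$ satisfies
$$\mathrm{cost}_{sc}(\mathbf s)\le\Phi(\mathbf s)<\Phi(\mathbf s^*)\le\rho_n\cdot\mathrm{cost}_{sc}(\mathbf s^*).$$
The second assertion is Lemma 6. ∎

The lower bound in [5, Theorem 3] is stated as an equality, but it is proved there as a limit for $\varepsilon\to0$. Theorem 3 shows that it must be read as a limit.

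### 4.2 Price of Anarchy (PoA)

Summing Lemma 3 over the agents and applying Lemma 4 gives the following.

**Theorem 4.** *Every CSCSG on an SP graph satisfies $\mathrm{PoA}_{sc}\le n$, and this is tight on parallel-link graphs. On directed acyclic graphs, $\mathrm{PoA}_{sc}$ is unbounded.*

## 5 Asymmetric Games

Now let each agent have its own source and sink. Symmetric games are a special case, so all the lower bounds above carry over. The cut count in Lemma 1 needs common terminals, but (A), (B) and Lemma 5 do not.

**Theorem 5.** *Every feasible asymmetric game with $n\ge2$ agents under (1)–(3) satisfies $\mathrm{PoS}_{sc}<n-1+1/n$ and $\mathrm{PoS}_{mc}\le n^2-n+1$. The first bound is best possible.*

*Proof.* The proof of Theorem 3 applies unchanged to the sum-cost. For the max-cost, let $\mathbf s$ be a potential minimizer and let $\mathbf s^*$ be optimal under max-cost. By Lemma 5 and (A),
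$$\mathrm{cost}_{mc}(\mathbf s)\le\mathrm{cost}_{sc}(\mathbf s)\le\Phi(\mathbf s)\le\Phi(\mathbf s^*)\le n\rho_n\cdot\mathrm{cost}_{mc}(\mathbf s^*),$$
and $n\rho_n=n^2-n+1$. ∎

## 6 Conclusion

In feasible symmetric games under (1)–(3), the tight bound $n$ on the max-cost PoS follows from comparing a potential minimizer with one explicit load vector. The same equilibrium also meets the best possible worst-case bound $n-1+1/n$ under sum-cost.

The assumption of common terminals cannot simply be dropped from Theorem 1, since asymmetric games can have $\mathrm{PoS}_{mc}=\Omega(n\log n)$ [2]. We do not close the gap between that lower bound and the quadratic upper bound of Theorem 5.

## References

[1] E. Anshelevich, A. Dasgupta, J. Kleinberg, É. Tardos, T. Wexler and T. Roughgarden. The price of stability for network design with fair cost allocation. *SIAM Journal on Computing* 38(4), 2008.

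[2] T. Erlebach and M. Radoja. Further results on capacitated network design games. In *Proc. SAGT*, 2015.

[3] M. Feldman and O. Geri. Do capacity constraints constrain coalitions? *ACM Transactions on Economics and Computation*, 2016. arXiv:1411.5712.

[4] M. Feldman and T. Ron. Capacitated network design games. *Theory of Computing Systems* 57, 2015.

[5] T. Hanaka, T. Hirose and H. Ono. Capacitated network design games on a generalized fair allocation model. arXiv:2107.03040. Extended abstract in *Proc. AAMAS*, 1616–1617, 2022. Theorem numbers refer to the arXiv version.

[6] Y. Kawase and K. Makino. Nash equilibria with minimum potential in undirected broadcast games. *Theoretical Computer Science* 482, 2013.

[7] K. Menger. Zur allgemeinen Kurventheorie. *Fundamenta Mathematicae* 10, 1927.

[8] R. W. Rosenthal. A class of games possessing pure-strategy Nash equilibria. *International Journal of Game Theory* 2, 1973.

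[9] A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.
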